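# Non-uniqueness on large sets of confidence levels in portfolio optimization under CVaR constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of the expected result of $d$ business lines under a Conditional Value-at-Risk (CVaR) constraint. Let $d\ge3$, and take any compact nowhere dense set of confidence levels; its measure may be arbitrarily close to one. We construct a single bounded law with a joint density whose optimal portfolios form a set of dimension at least $d-2$ at each of these levels. For $d\geq4$, uniqueness can also fail at all these levels with a smooth density. In a variant the optimum is unique, but Sample Average Approximation (SAA) approaches it more slowly than any prescribed rate, and no estimator achieves that rate in the local minimax sense. The examples are extremal. Under a joint density and a binding, strictly feasible constraint, dimension $d-1$ occurs only on a null set of levels, and uniqueness holds on a set of positive measure in every interval of levels.

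## 1 Introduction

A (re)insurer who steers its business with an optimization model acts on the optimal allocation. This allocation should therefore be well defined, and recoverable from simulated scenarios. The confidence level of the capital constraint is a convention, so one may hope that any pathology is confined to a negligible set of levels. For a single risk with a density this is true: at almost every level, the distribution function has a positive derivative at the quantile, and the empirical quantile converges at rate $\sqrt N$. We show that the hope is justified for uniqueness with two business lines, and fails with three.

Let $\mathbf X\in\mathbb R^d$ be the integrable vector of results of the lines, and let $\gamma$ be a portfolio. For $\alpha\in(0,1)$, following Rockafellar and Uryasev [10], put

$$g_\alpha(\gamma,\zeta)=\zeta+(1-\alpha)^{-1}\mathbb E(-\gamma^T\mathbf X-\zeta)^+,\qquad C_\alpha(\gamma)=\min_{\zeta\in\mathbb R}g_\alpha(\gamma,\zeta).$$

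Given a compact box $\Gamma\subset\mathbb R_+^d$, a continuous convex expected loss $\ell_0$ and a capital limit $K>0$, we consider

$$v^*=\min\{\ell_0(\gamma):\ \gamma\in\Gamma,\ C_\alpha(\gamma)\le K\},\tag{1.1}$$

with solution set $S_\alpha$. All our examples concern the *standard problem*, in which $\ell_0(\gamma)=-\mathbb E(\gamma^T\mathbf X)$, $\Gamma=[0,1]^d$ and $K=1$.

Lelong, Maume-Deschamps and Thevenot [9] prove that SAA is consistent for (1.1). They state that the solution is unique if every portfolio has a density and the constraint binds (Theorems 3.10 and 3.11). Under further assumptions they deduce a centered Gaussian limit for the optimal value (Theorem 3.18), and their simulations suggest a $\sqrt N$ rate for the portfolio as well. El Karoui, Lim and Vahn [6] study the asymptotic normality of such portfolios with a smooth density, taking uniqueness as an assumption.

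The mechanism of non-uniqueness is known: CVaR is additive on losses that share a tail event (Wang and Zitikis [13]). It appears in finite scenario models [7] and in one-factor models [4]. The available generic results are positive. With finitely many scenarios, the optimum is unique for mean vectors outside finitely many hyperplanes [7]. Under a general position condition, the limit problem of extremal quantile regression has a unique solution for almost every value of its level parameter [5]. Non-standard rates at one fixed level or instance are studied in [8] and [15]. We know of no earlier law with a joint density for which uniqueness, or the $\sqrt N$ rate, fails on a set of levels of positive measure.

We construct such laws, and they satisfy all the assumptions of [9]. Theorems 3.10, 3.11 and 3.18 of [9] therefore need an additional hypothesis, and discarding a null set of levels does not replace it. Their consistency theorem is unaffected. We also show that assuming uniqueness yields no rate for the portfolio. Finally, for laws with a joint density and a binding, strictly feasible constraint, we determine the compact sets of levels on which uniqueness can fail. They are the null sets if $d=2$, and the nowhere dense sets if $d\ge3$.

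Our construction is in the spirit of Whitney's function with an interval of critical values [14], and its fans of lines recall Besicovitch's [3]. The additional difficulty is that every line must solve the same optimization problem, at its own level.

Section 2 recalls the assumptions and reduces the problem to a quantile regression. Section 3 contains the examples (Theorems 3.1 and 3.2), the lower bound (Theorem 3.6) and the converse (Theorem 3.7). The planar construction behind the examples is carried out in the Appendix.

## 2 Optimization with CVaR constraint

### 2.1 Assumptions and Sample Average Approximation

We keep the labels of [9].

- **(P3)** $\gamma^T\mathbf X$ has a density for every $\gamma\ne0$.
- **(P4)** $C_\alpha(\gamma)>K$ for every minimizer $\gamma$ of $\ell_0$ on $\Gamma$.
- **(P5)** The support of $\gamma^T\mathbf X$ is an interval for every $\gamma\in\Gamma\setminus\{0\}$.

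Assumptions (P1), (P2) and (P6)–(P9) of [9] concern convexity, moments and regularity of the loss. They hold for the standard problem whenever $\mathbb E|\mathbf X|^2<\infty$. A joint density implies (P3).

Let $\widehat S_\alpha$ be the set of pairs $u=(\gamma,\zeta)\in\Gamma\times\mathbb R$ that minimize $\ell_0(\gamma)$ subject to $g_\alpha(u)\le K$. Its projection is $S_\alpha$. The SAA problem replaces the expectations in $\ell_0$ and $g_\alpha$ by averages over $N$ independent copies of $\mathbf X$. We write $v_N$ for its value and $\gamma_N$ for any of its optimal portfolios. For bounded $\mathbf X$, nothing changes if $\zeta$ is restricted to a large compact interval, and the following result applies.

**Theorem 2.1** (special case of [11, Theorem 5.11]). *Consider the standard problem with $\mathbf X$ bounded, and suppose that the capital constraint has a unique Lagrange multiplier $\lambda$. Then $\sqrt N(v_N-v^*)$ converges in law to $\min_{u\in\widehat S_\alpha}\mathbb G(u)$. Here $\mathbb G$ is the centered Gaussian process with the same covariance as*
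$$(\gamma,\zeta)\mapsto-\gamma^T\mathbf X+\lambda(1-\alpha)^{-1}(-\gamma^T\mathbf X-\zeta)^+ .$$

### 2.2 An equivalent setting

We use the link between CVaR portfolios and quantile regression [2]. Let $A$ be a $d\times(d-1)$ matrix whose columns are an orthonormal basis of $\mathbf 1^\perp$. Put

$$\gamma(\theta)=\mathbf 1/d-A\theta,\qquad \Theta=\{\theta\in\mathbb R^{d-1}:\gamma(\theta)\ge0\}.$$

Thus $\Theta$ parametrizes the simplex. It contains the ball of radius $1/d$ and is contained in the unit ball.

Let $(Y,V)\in\mathbb R\times\mathbb R^{d-1}$ be integrable, with a joint density and $\mathbb EV=0$. For $s>0$, define

$$\mathbf X=\mathbf 1-s\big((Y-\mathbb EY)\mathbf 1+AV\big).\tag{2.1}$$

Then $\mathbf X$ has a joint density, $\mathbb E\mathbf X=\mathbf 1$, and

$$-\gamma(\theta)^T\mathbf X=-1+s(Y-\mathbb EY-\theta^TV).\tag{2.2}$$

Set $\kappa_\alpha=\min_{\Theta}C_\alpha(\gamma(\theta))$ and $Q_\alpha(\theta,t)=(1-\alpha)t+\mathbb E(Y-\theta^TV-t)^+$.

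**Lemma 2.2.** *Fix $\alpha_0\in(0,1)$. If $s$ is large enough, the following holds for all $\alpha\ge\alpha_0$.*

*(a) We have $\kappa_\alpha\ge2$. The standard problem satisfies (P4), and its unique multiplier is $1/\kappa_\alpha$. Its solutions are the vectors $\gamma(\theta)/\kappa_\alpha$, where $(\theta,t)$ minimizes $Q_\alpha$ on $\Theta\times\mathbb R$.*

*(b) Suppose that $R=Y-\theta_0^TV-t_0$ satisfies*
$$\mathbb P(R<0)=\alpha,\qquad \mathbb E(V1_{\{R<0\}})=0.\tag{2.3}$$
*Then for every $(\theta,t)$, with $R'=Y-\theta^TV-t$,*
$$Q_\alpha(\theta,t)-Q_\alpha(\theta_0,t_0)=\mathbb E\big(|R'|1_{\{RR'<0\}}\big).\tag{2.4}$$

*Proof.* (a) A centered non-constant variable has positive CVaR, and CVaR is nondecreasing in $\alpha$. By (2.2) and compactness of $\Theta$, we get $\kappa_\alpha\ge2$ for large $s$. By homogeneity, for $K$ near $1$ the upper bounds are inactive, the value is $-K/\kappa_\alpha$, and the solutions are the multiples $K\gamma(\theta)/\kappa_\alpha$ of the portfolios of least CVaR in the simplex. By (2.2), these are given by the minimizers of $Q_\alpha$. The only minimizer of $\ell_0$ on $\Gamma$ is $\mathbf 1$, and $C_\alpha(\mathbf 1)\ge2d>1$.

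(b) By (2.3), $\mathbb E(R'1_{\{R>0\}})=\mathbb ER^+-(1-\alpha)(t-t_0)$. Moreover, $R'^+-R'1_{\{R>0\}}=|R'|1_{\{RR'<0\}}$ almost surely. ∎

## 3 Main results

### 3.1 Failure of uniqueness

**Theorem 3.1.** *Let $d\ge3$ and let $E\subset(0,1)$ be compact and nowhere dense. There is a bounded vector $\mathbf X$ with a joint density such that, for every $\alpha\in E$, the standard problem satisfies (P1)–(P9) and:*

*(a) $\dim S_\alpha\ge d-2$;*

*(b) $\sqrt N(v_N-v^*)$ converges in law to a variable with strictly negative mean.*

Taking a fat Cantor set for $E$, the optimum is non-unique outside a set of levels of arbitrarily small measure. Smoothness of the density does not prevent this.

**Theorem 3.2.** *(a) Let $d\ge4$ and let $E$ be as above. There is a vector $\mathbf X$ with a $C^\infty$ density, and with $\mathbb Ee^{c|\mathbf X|^2}<\infty$ for some $c>0$, such that for every $\alpha\in E$ the standard problem satisfies (P1)–(P9) and has several solutions.*

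*(b) There is an absolute constant $d_0$ such that, for $d\ge d_0$ and $\varepsilon>0$, there is a vector $\mathbf X$ with finite variance and a bounded $C^\infty$ density for which the same conclusion holds on a set of levels of measure at least $1-\varepsilon$.*

Both theorems rest on a planar measure whose regression quantile lines avoid all its atoms. We identify an affine function with its graph in the $(w,y)$ plane.

**Proposition 3.3.** *Let $E\subset(0,1)$ be compact and nowhere dense. There exist a compact set $F$ with $E\subset F\subset(0,1)$, a purely atomic probability $\nu$ on $[-2,2]\times[-1,1]$, and lines $l_\alpha(w)=t_\alpha+b_\alpha w$ depending continuously on $\alpha\in F$, with $|l_\alpha|\le1/(2d)$ on $[-2,2]$, such that:*

*(i) $\int w\,d\nu=0$, and $\int(1,w)1_{\{y<l_\alpha(w)\}}\,d\nu=(\alpha,0)$ for every $\alpha\in F$.*

*(ii) The function $\rho(w,y)=\min_{\alpha\in F}|y-l_\alpha(w)|$ is positive at every atom, and tends to $0$ along an enumeration of the atoms.*

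*(iii) Every point $(0,y)$ is either a limit of atoms, or lies strictly on the same side of every line as some fixed atom.*

*(iv) For every $\alpha\in F$ there are atoms $(w_k,y_k)$ with $(-1)^kw_k\ge1$ and $0<y_k-l_\alpha(w_k)\to0$.*

**Lemma 3.4.** *There is an absolute constant $\beta>0$ with the following property. For every $\varepsilon>0$, the objects of Proposition 3.3, with $E=\emptyset$, can be chosen so that $F$ has measure at least $1-\varepsilon$ and $\sum_x\nu(x)\rho(x)^{-\beta}<\infty$, the sum being over the atoms.*

These two statements are proved in the Appendix. The idea is as follows. When $\alpha$ increases, mass must cross the line. We let the line pivot around a very light atom. This atom is filled during a long interval of levels, emptied into a fresh atom during a short one, and then used again. Only the short intervals are discarded. Repeating the operation alternately on the left and on the right leaves no mass on the remaining lines.

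*Proof of Theorem 3.1.* Put $m=d-2$. For an atom $x$, let $\Omega_x$ be the set of points of $(-4,4)^2$ lying strictly on the same side as $x$ of every line $l_\alpha$. This set is convex, and it is open because the family of lines is compact. Define

$$O_x=\{(w,y,z)\in\Omega_x\times\mathbb R^m:\ |z|<\rho(w,y)\}.$$

This set is open and connected. Since $\rho(x)\le2$ and the slopes are at most $1/(4d)$ in absolute value, it contains the ball of radius $\rho(x)/4$ around $(x,0)$.

Choose a smooth probability density $\varphi_x$ that is positive exactly on $O_x$, is even in $z$, has barycenter $(x,0)$, and satisfies

$$\sup\varphi_x\le c_m\,\rho(x)^{-m-2},\tag{3.1}$$

where $c_m$ depends only on $m$. To obtain it, give a very small weight to any smooth density that is even in $z$ and positive exactly on $O_x$. Put the remaining weight on a radial bump of radius $\rho(x)/8$, shifted slightly to correct the barycenter.

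Let $(W,Y,Z)$ have density $\sum_x\nu(x)\varphi_x$. Put $V=(W,Z)$, and define $\mathbf X$ by (2.1), with $s$ given by Lemma 2.2 for $\alpha_0=\min F$. We write $\theta=(b,c)\in\mathbb R\times\mathbb R^m$.

*Assumptions.* Only (P5) remains to be checked. By (iii), the support of $(W,Y,Z)$ contains the segment $\{0\}\times[-4,4]\times\{0\}$. Hence for $\theta\in\Theta$ the support of $Y-\theta^TV$ contains $[-4,4]$. This support is the closure of the union of the images of the sets $O_x$. Each image is an interval, and it contains the image of $(x,0)$, which lies in $[-3,3]$. So the support is an interval.

*Part (a).* Fix $\alpha\in F$ and put $R_\alpha=Y-l_\alpha(W)$. Each $\Omega_x$ lies on one side of $l_\alpha$, so (i) and the barycenter condition give $\mathbb EV=0$ and (2.3). Moreover,

$$|Z|<\rho(W,Y)\le|R_\alpha|\quad\text{almost surely.}$$

For $|c|\le1/(2d)$ we have $(b_\alpha,c)\in\Theta$, and $R_\alpha-c^TZ$ has the sign of $R_\alpha$. By (2.4), all the points $((b_\alpha,c),t_\alpha)$ minimize $Q_\alpha$. Lemma 2.2(a) gives $\dim S_\alpha\ge d-2$.

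*Part (b).* Let $u_\pm\in\widehat S_\alpha$ correspond to $\pm c$, for some such $c\ne0$. The difference of the integrands of Theorem 2.1 at $u_+$ and $u_-$ is a nonzero multiple of

$$c^TZ\,\big(1+\lambda(1-\alpha)^{-1}1_{\{R_\alpha>0\}}\big),$$

which has positive variance. Therefore

$$\mathbb E\min_{\widehat S_\alpha}\mathbb G\le\mathbb E\min\big(\mathbb G(u_+),\mathbb G(u_-)\big)=-\tfrac12\,\mathbb E|\mathbb G(u_+)-\mathbb G(u_-)|<0.\qquad∎$$

*Proof of Theorem 3.2.* Take the densities $\varphi_x$ above with $m=1$. Let $\psi$ be a smooth even probability density on $\mathbb R^{d-3}$, supported in $\{1\le|u|\le2\}$. For numbers $L_x$ tending to infinity, put $\psi_x(u)=L_x^{3-d}\psi(u/L_x)$. For one atom, replace $\psi_x$ by a centered Gaussian density. Let $(W,Y,Z,U)$ have density

$$f=\sum_x\nu(x)\,\varphi_x(w,y,z)\,\psi_x(u),$$

and take $V=(W,Z,U)$ in (2.1). The sum is locally finite, so $f$ is $C^\infty$.

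Since each $\psi_x$ is even, (2.3) still holds. As before, there is a segment of solutions, on which the coefficient of $U$ is zero. For portfolios in which $U$ has coefficient zero, (P5) was proved above. For the others, the Gaussian term makes the support equal to $\mathbb R$.

For (a), let $L_x$ grow so slowly that $\sum_x\nu(x)e^{4L_x^2}<\infty$.

For (b), use Lemma 3.4 and put $L_x=\rho(x)^{-\beta/2}$, which tends to infinity by (ii). Then $\mathbb E|U|^2<\infty$. By (3.1), each non-Gaussian term of $f$ is at most a constant times $\nu(x)\rho(x)^{(d-3)\beta/2-3}$. Hence $f$ is bounded when $d\ge3+6/\beta$. ∎

**Remark 3.5.** The uniqueness proof in [9] uses the claim that the Value-at-Risk hyperplane meets the interior of the support. This is true when $\mathbf X$ has a positive density on a connected open set of probability one, but it does not follow from (P3) and (P5). In Theorem 3.1 the support lies in the double wedge $\{|z|\le|y-l_\alpha(w)|\}$, whose interior misses the hyperplane.

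The same law shows that a misspecified quantile regression [1], with two regressors and a joint density, can be unidentified at most levels. None of our examples is claimed to have both a bounded density and a bounded support.

### 3.2 Lower bound on the convergence rate

One could add uniqueness to the list of assumptions. The optimal value then has a centered Gaussian limit in the standard problem of Lemma 2.2, but no rate follows for the portfolio.

**Theorem 3.6.** *Let $d\ge3$, let $E\subset(0,1)$ be compact and nowhere dense, and let $r_N>0$ tend to $0$. There are a bounded vector $\mathbf X$ with a joint density and deterministic vectors $a_N\to0$ such that the following holds for every $\alpha\in E$.*

*The standard problem satisfies (P1)–(P9), $\widehat S_\alpha$ is a single point $(\gamma^*,\zeta^*)$, and $\sqrt N(v_N-v^*)$ has a centered Gaussian limit. However:*

*(a) $|\gamma_N-\gamma^*|/r_N\to\infty$ in probability.*

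*(b) Let $\mathbb P_N$ and $S_{\alpha,N}$ be the sampling law and the solution set when $\mathbf X$ is replaced by $\mathbf X+a_N$. For all large $N$, every estimator $\tilde\gamma$ based on $N$ observations satisfies*
$$\mathbb P\big(|\tilde\gamma-\gamma^*|>r_N\big)+\mathbb P_N\big(\operatorname{dist}(\tilde\gamma,S_{\alpha,N})>r_N\big)\ge1-1/N.$$

In (b) the law is known up to a change of premiums, and the same two laws serve for all the levels in $E$.

*Proof.* Keep the pair $(W,Y)$ from the proof of Theorem 3.1, and put

$$Z=\min\big(1,J\rho(W,Y)\big)\,\xi .$$

Here $\xi$ is uniform on the unit ball of $\mathbb R^{d-2}$, $J\ge1$ is an unbounded integer-valued variable, and $(W,Y)$, $\xi$, $J$ are independent. Let $V=(W,Z)$ and define $\mathbf X$ by (2.1). The support of $(W,Y,Z)$ is the product of the support of $(W,Y)$ and the closed unit ball. Properties (P5) and (2.3) follow as before. Put $\theta^*=(b_\alpha,0)$, and let $e\in\mathbb R^{d-1}$ be the unit vector of the first coordinate of $Z$.

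*Uniqueness.* Let $((b,c),t)$ minimize $Q_\alpha$. By (2.4), on the whole support,

$$\big(y-l_\alpha(w)\big)\big(y-bw-c^Tz-t\big)\ge0.$$

Take $w=0$ and let $y\to t_\alpha$ from either side. This gives $c^Tz+t=t_\alpha$ for all $|z|\le1$, so $c=0$ and $t=t_\alpha$. At the atoms in (iv) we then have $(b-b_\alpha)w_k\le y_k-l_\alpha(w_k)\to0$, which forces $b=b_\alpha$. Thus $\widehat S_\alpha$ is a point, and Theorem 2.1 gives the Gaussian limit.

*Choice of $J$.* The support of $R_\alpha$ contains a neighborhood of $0$. By continuity and compactness,

$$p(r)=\min_{\alpha\in F}\min\big\{\mathbb P(0<R_\alpha<r),\ \mathbb P(-r<R_\alpha<0)\big\}>0\qquad(r>0).$$

Enlarging $r_N$ only strengthens the theorem, so we may assume that $p(r_N)\ge N^{-1/4}$ for large $N$. By Chebyshev's inequality, all empirical $\alpha$-quantiles of $R_\alpha$ then lie in $[-r_N,r_N]$ with probability tending to one.

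Given $(W,Y,J)$, the vector $Z$ is uniform on a ball of radius at least $\min(1,\rho(W,Y))>0$. By dominated convergence, there is $\epsilon_N\in(0,1/N]$ such that the laws of $(Y,V)$ and $(Y,V+\epsilon_Ne)$ are within $N^{-2}$ in total variation, whatever the law of $J$.

Put $h_N=\sqrt{r_N}$. Since $1/h_N\to\infty$, we can choose $J$ unbounded and such that

$$\mathbb P(J>1/h_N)\le\epsilon_N/N\quad\text{for all large }N.\tag{3.2}$$

These choices do not depend on $\alpha$. On the event $\{J\le1/h_N\}$ we have $h_N|Z|<|R_\alpha|$.

*Part (a).* Let $\widehat C(\theta)$ and $\widehat m(\theta)$ be the empirical CVaR and the empirical mean result of $\gamma(\theta)$. They converge uniformly on $\Theta$ to $C_\alpha(\gamma(\theta))\geq 2$ and to $1$. So, with probability tending to one, $\gamma_N$ is a positive multiple of $\gamma(\theta_N)$, where $\theta_N$ minimizes $\widehat C/\widehat m$. The minimum $\widehat\kappa$ tends to $\kappa_\alpha$, and $\theta_N$ also minimizes $\widehat C-\widehat\kappa\,\widehat m$.

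Let $t_N$ be an empirical $\alpha$-quantile of $Y-\theta_N^TV$, and let $\bar V$ be the sample mean of $V$. By (2.2), the pair $\vartheta_N=(\theta_N,t_N)$ minimizes on $\Theta\times\mathbb R$ the convex function

$$H_N(\theta,t)=(1-\alpha)t+\frac1N\sum_{j=1}^N(Y_j-\theta^TV_j-t)^+-(1-\alpha)\widehat\kappa\,\theta^T\bar V.$$

Almost surely, $H_N$ is differentiable at $\vartheta^*=(\theta^*,t_\alpha)$. Call $D_N$ its gradient there. By (2.3) and the central limit theorem, $\sqrt ND_N$ has a centered Gaussian limit. Its coordinate along $(e,0)$ has variance

$$\mathbb E\Big[(e^TV)^2\big(1_{\{R_\alpha>0\}}+(1-\alpha)\kappa_\alpha\big)^2\Big]>0.$$

By (3.2), with probability tending to one, all the sampled values of $J$ are at most $1/h_N$. Then no residual changes sign on the segment with endpoints $\vartheta^*\pm h_N(e,0)$, so $H_N$ is affine on it. For large $N$ this segment lies in $\Theta\times\mathbb R$. Convexity and optimality give

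$$-|D_N|\,|\vartheta_N-\vartheta^*|\le H_N(\vartheta_N)-H_N(\vartheta^*)\le-h_N\,|D_N^T(e,0)|.$$

The ratio $|D_N^T(e,0)|/|D_N|$ converges in law to an almost surely positive variable, and $h_N/r_N\to\infty$. Hence $|\vartheta_N-\vartheta^*|/r_N\to\infty$ in probability.

With probability tending to one, $|t_N-t_\alpha|\le r_N+\|V\|_\infty|\theta_N-\theta^*|$. So $|\theta_N-\theta^*|/r_N\to\infty$ as well. Finally, $\theta=-A^T\gamma/(\mathbf 1^T\gamma)$ is a Lipschitz function of $\gamma$ near $\gamma^*$, which proves (a).

*Part (b).* Take $a_N=-s\epsilon_NAe$, which amounts to replacing $V$ by $V+\epsilon_Ne$. The mean result of $\gamma(\theta)$ becomes $1+s\epsilon_Ne^T\theta$, and its CVaR becomes $C_\alpha(\gamma(\theta))-s\epsilon_Ne^T\theta$. For large $N$, the elements of $S_{\alpha,N}$ are therefore positive multiples of vectors $\gamma(\theta)$ that minimize

$$\frac{C_\alpha(\gamma(\theta))+1}{1+s\epsilon_Ne^T\theta}.$$

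By (2.4) and (3.2),

$$C_\alpha\big(\gamma(\theta^*+h_Ne)\big)\le\kappa_\alpha+\frac{s\,h_N}{1-\alpha}\,\mathbb P(J>1/h_N)=\kappa_\alpha+o(\epsilon_Nh_N).$$

Compare any minimizer $\theta$ with this point, using $C_\alpha(\gamma(\theta))\ge\kappa_\alpha$. We obtain $e^T\theta\ge h_N/2$ for large $N$. Since $e^T\theta^*=0$, it follows that $\operatorname{dist}(\gamma^*,S_{\alpha,N})>2r_N$ for large $N$.

We conclude by Le Cam's two-point argument [12]. The events $\{|\tilde\gamma-\gamma^*|\le r_N\}$ and $\{\operatorname{dist}(\tilde\gamma,S_{\alpha,N})\le r_N\}$ are disjoint, and the two sampling laws are within $1/N$ in total variation. ∎

### 3.3 Sharpness of the examples

We return to the general problem (1.1), with $d\ge2$ and with $\ell_0$, $\Gamma$ and $K$ independent of $\alpha$. *Slater's condition* means that $C_\alpha(\bar\gamma)<K$ for some $\bar\gamma\in\Gamma$.

**Theorem 3.7.** *Suppose that $\mathbf X$ has a joint density, and that (P4) and Slater's condition hold for all $\alpha$ in an open interval $\mathcal I$. Then:*

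*(a) $\dim S_\alpha\le d-2$ for almost every $\alpha\in\mathcal I$;*

*(b) the levels at which $\widehat S_\alpha$ is a single point have positive measure in every open subinterval of $\mathcal I$.*

Thus the dimension $d-2$ in Theorem 3.1 cannot be increased on a set of positive measure, and $\varepsilon$ cannot be taken to be zero in Theorem 3.2(b).

**Corollary 3.8.** *Let $E\subset(0,1)$ be compact. There is a problem (1.1) with a joint density that satisfies (P4) and Slater's condition, and has several solutions, at every $\alpha\in E$ if and only if*

- *$E$ has measure zero, when $d=2$;*
- *$E$ is nowhere dense, when $d\ge3$.*

We first prove a lemma. For $u=(\gamma,\zeta)$, put

$$R_u(x)=-\gamma^Tx-\zeta,\qquad \Psi_\alpha(u)=(1-\alpha)(g_\alpha(u)-K).$$

For each $\alpha\in\mathcal I$, Slater's condition provides a multiplier $\lambda_\alpha\ge0$ such that every $u\in\widehat S_\alpha$ minimizes $\ell_0+\lambda_\alpha\Psi_\alpha$ on $\Gamma\times\mathbb R$. By (P4), $\lambda_\alpha>0$. Consequently every $u\in\widehat S_\alpha$ satisfies

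$$\Psi_\alpha(u)=0,\qquad C_\alpha(\gamma)=K,\qquad\mathbb P(R_u(\mathbf X)>0)=1-\alpha.$$

**Lemma 3.9.** *Let $\alpha\le\alpha'$ be in $\mathcal I$, $u\in\widehat S_\alpha$ and $u'\in\widehat S_{\alpha'}$. Then*
$$\mathbb E\big(|R_{u'}(\mathbf X)|1_{\{R_u(\mathbf X)R_{u'}(\mathbf X)<0\}}\big)\le\lambda_{\alpha'}(\alpha'-\alpha)\Big(\frac{K-\zeta}{\lambda_\alpha}-\frac{K-\zeta'}{\lambda_{\alpha'}}\Big).$$
*In particular, two solutions at the same level satisfy $R_u(\mathbf X)R_{u'}(\mathbf X)\ge0$ almost surely.*

*Proof.* Call $\mathcal D$ the left-hand side, and put $\Delta=\ell_0(\gamma')-\ell_0(\gamma)$. As in Lemma 2.2(b),
$$\mathcal D=\Psi_\alpha(u')-\Psi_\alpha(u)-\nabla\Psi_\alpha(u)^T(u'-u).$$
The first-order condition at $u$ and the convexity of $\ell_0$ give $\Delta/\lambda_\alpha+\nabla\Psi_\alpha(u)^T(u'-u)\ge0$. Since $\Psi_\alpha(u)=0$ and $\Psi_\alpha(u')=-(\alpha'-\alpha)(K-\zeta')$, this reads
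$$\Delta/\lambda_\alpha-(\alpha'-\alpha)(K-\zeta')\ge\mathcal D.$$
Exchanging the roles of $u$ and $u'$ gives
$$-\Delta/\lambda_{\alpha'}+(\alpha'-\alpha)(K-\zeta)\ge0.$$
Divide the first inequality by $\lambda_{\alpha'}$ and the second by $\lambda_\alpha$, and add. ∎

*Proof of Theorem 3.7(a).* For $\gamma\ne0$, let $\Phi_\gamma$ be the distribution function of $-\gamma^T\mathbf X$. The variable $U_\gamma=\Phi_\gamma(-\gamma^T\mathbf X)$ is uniform on $(0,1)$. By Lemma 3.9, all positive multiples $\gamma$ of elements of $S_\alpha$ have the same tail event $\{U_\gamma>\alpha\}$, up to null sets.

Since $C_\alpha=K>0$ on $S_\alpha$, homogeneity shows that the affine hull of $S_\alpha$ does not contain $0$. So if $\dim S_\alpha\ge d-1$, the cone generated by $S_\alpha$ has nonempty interior. It then contains two linearly independent rational vectors.

It therefore suffices to fix linearly independent $\gamma,\gamma'$ and to show that the set
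$$B=\big\{\alpha:\ \{U_\gamma>\alpha\}=\{U_{\gamma'}>\alpha\}\text{ almost surely}\big\}$$
is null. This set is closed in $(0,1)$. Almost surely, the two events agree simultaneously for all $\alpha$ in a countable dense subset of $B$. Hence $U_{\gamma'}=U_\gamma$ whenever $U_\gamma$ is a two-sided accumulation point of $B$. All but countably many points of $B$ are of this kind, so the measure of $B$ is at most $\mathbb P(U_\gamma=U_{\gamma'})$.

On this last event, the pair $(-\gamma^T\mathbf X,-\gamma'^T\mathbf X)$ lies almost surely on the graph of $\Phi_{\gamma'}^{-1}\circ\Phi_\gamma$. The graph is Lebesgue-null and the pair has a density, so the probability is zero. ∎

*Proof of Theorem 3.7(b).* Let $\mathcal N$ be the set of levels at which $\widehat S_\alpha$ is a point. Suppose that $\mathcal N\cap[\alpha_1,\alpha_2]$ is null, where $\alpha_1<\alpha_2$ are in $\mathcal I$. Shrinking the interval, we may assume that $\alpha_1,\alpha_2\notin\mathcal N$.

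The graph $\{(\alpha,u):\alpha\in[\alpha_1,\alpha_2],\ u\in\widehat S_\alpha\}$ is bounded. It is closed because, by Slater's condition, every feasible point is a limit of strictly feasible ones. On this graph $|\gamma|$ is bounded below, since $K=C_\alpha(\gamma)\le|\gamma|\,\mathbb E|\mathbf X|/(1-\alpha)$. Slater's condition at $\alpha_2$ gives a uniform bound $\lambda_\alpha\le\bar\lambda$. Select $u_\alpha=(\gamma_\alpha,\zeta_\alpha)\in\widehat S_\alpha$ for each $\alpha$. By Lemma 3.9, the function $h(\alpha)=(K-\zeta_\alpha)/\lambda_\alpha$ is nonincreasing.

Let $f$ be the density of $\mathbf X$. The event $R_{u_{\alpha_1}}(\mathbf X)>0>R_{u_{\alpha_2}}(\mathbf X)$ has probability at least $\alpha_2-\alpha_1$. So there is a bounded Borel set $\mathcal A$ with $\mathbb P(\mathbf X\in\mathcal A)>0$, on which these two inequalities hold and $f$ is bounded, and all of whose points are Lebesgue density points of $\{f>0\}$. For some constant $C$, all $u$ in the graph satisfy

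$$\mathbb P\big(\mathbf X\in\mathcal A,\ |R_u(\mathbf X)|\le t\big)\le Ct\qquad(t>0).\tag{3.3}$$

Fix $x\in\mathcal A$ and $\alpha\in[\alpha_1,\alpha_2]\setminus\mathcal N$. We claim that no $u\in\widehat S_\alpha$ satisfies $R_u(x)=0$. Otherwise, take another solution $u'$. It is not a positive multiple of $u$, because both portfolios have CVaR equal to $K$. Hence $\{R_uR_{u'}<0\}$ has positive Lebesgue density at $x$: it contains either a half-ball centered at $x$ or a nonempty open cone with vertex $x$. By Lemma 3.9, $f=0$ almost everywhere on this set. This contradicts the choice of $x$.

By convexity, the sign of $R_u(x)$ is therefore constant on $\widehat S_\alpha$. By compactness of the graph, it is a continuous function of $\alpha\in[\alpha_1,\alpha_2]\setminus\mathcal N$.

Cover $\mathcal N\cap[\alpha_1,\alpha_2]$ by an open subset of $(\alpha_1,\alpha_2)$ of measure at most $\eta$, with components $(\beta_i,\beta_i')$. On its compact complement in $[\alpha_1,\alpha_2]$, the sign is continuous, positive at $\alpha_1$ and negative at $\alpha_2$. So it passes from positive to negative across some component. In other words, $\mathcal A$ is covered by the sets

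$$\mathcal A_i=\mathcal A\cap\{R_{u_{\beta_i}}>0>R_{u_{\beta_i'}}\}.$$

Put $p_i=\mathbb P(\mathbf X\in\mathcal A_i)$. Apply (3.3) with $t=p_i/(2C)$, and then Lemma 3.9:

$$\frac{p_i^2}{4C}\le\mathbb E\big(|R_{u_{\beta_i'}}(\mathbf X)|1_{\{\mathbf X\in\mathcal A_i\}}\big)\le\bar\lambda(\beta_i'-\beta_i)\big(h(\beta_i)-h(\beta_i')\big).$$

The Cauchy–Schwarz inequality now gives

$$\mathbb P(\mathbf X\in\mathcal A)\le\sum_ip_i\le\big(4C\bar\lambda\,\eta\,(h(\alpha_1)-h(\alpha_2))\big)^{1/2}.$$

Letting $\eta\to0$ yields a contradiction. ∎

*Proof of Corollary 3.8.* Both (P4) and Slater's condition are open conditions on $\alpha$, so necessity follows from Theorem 3.7. For $d\ge3$, sufficiency is Theorem 3.1.

For $d=2$ and $E$ nonempty and null, let $Y$ be uniform on $(0,1)$ and put $V=\operatorname{dist}(Y,E)\,\xi$, with $\xi$ independent and uniform on $(-1,1)$. The pair $(Y,V)$ has a density. For $\alpha\in E$, the variable $R=Y-\alpha$ satisfies (2.3) and $|V|\le|R|$. By Lemma 2.2, every $\theta\in\Theta$ gives a solution. ∎

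## 4 Appendix

### 4.1 Proof of Proposition 3.3

For a finite measure $\mu$ on the plane and a line $l$, or $l=+\infty$, write

$$G_\mu(l)=\int(1,w)\,1_{\{y<l(w)\}}\,d\mu\in\mathbb R^2 .$$

By Baire's theorem, the set $E+\mathbb Q$ has dense complement. So we can choose $\tau_*>0$ and a rational $T_0>0$ such that

$$E\subset[\tau_*,\tau_*+T_0]\subset(0,1),\qquad(\tau_*+\mathbb Q)\cap E=\emptyset.$$

**The stages.** Stage $k$ of the construction consists of the following data.

- Disjoint intervals $I_i=[\tau_i,\tau_i+T]$, $1\le i\le M$, listed in increasing order and covering $E$, with $\tau_i\in\tau_*+\mathbb Q$ and $T\in\mathbb Q$.
- Lines $l_1,\dots,l_M$ with $l_1(0)<\dots<l_M(0)$.
- Rational abscissas $w_k,w_{k+1}$ of opposite signs, with absolute values in $[1,2)$. We define $q$ by $T=q(1/|w_k|+1/|w_{k+1}|)$, so that $q\le T$.
- A *temporary* measure $\pi$. For $a\in\{w_k,w_{k+1}\}$, it puts mass $q/|a|$ at each distinct point among $(a,l_1(a)),\dots,(a,l_M(a))$.
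- A *permanent* measure $\sigma$, with finitely many atoms, none of which lies on a line $l_i$.

With the conventions $l_{M+1}=+\infty$ and $\tau_{M+1}=1$, we require two properties.

**(A)** $G_{\pi+\sigma}(l_i)=(\tau_i,0)$ for $1\le i\le M+1$.

**(B)** For $0\le i\le M$, the measure $\sigma$ has a pair of atoms $(\pm\omega_i,y_i)$, with $0<\omega_i\le1$, lying above $l_1,\dots,l_i$ and below $l_{i+1},\dots,l_M$. We call this pair the $i$-th *regulator*.

At stage $0$, take $M=1$, $\tau_1=\tau_*$, $T=T_0$, $l_1=0$, $w_0=1$ and $w_1=-1$. Let $\sigma$ put mass $\tau_*/2$ at each point $(\pm1,-1)$, and mass $(1-\tau_*-T_0)/2$ at each point $(\pm1,1)$. Then (A) and (B) hold.

We now pass from stage $k$ to stage $k+1$.

**Step 1: the intervals.** Let $m_*$ be the smallest mass of an atom of $\sigma$, and let $\omega_*=\min_i\omega_i$. Choose an integer $n=n_k$ such that

$$n\ge\frac{2^{k+4}}{m_*\omega_*}.\tag{4.1}$$

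Then choose a rational $w_{k+2}$ of the same sign as $w_k$, with $|w_k|<|w_{k+2}|<2$. Put

$$q'=\frac qn,\qquad T'=q'\Big(\frac1{|w_{k+1}|}+\frac1{|w_{k+2}|}\Big)<\frac Tn,\qquad\eta=\frac1n\Big(\frac Tn-T'\Big).$$

The new intervals are $I_{i,j}=[\tau_{i,j},\tau_{i,j}+T']$, where

$$\tau_{i,j}=\tau_i+j(T/n+\eta),\qquad0\le j<n.$$

They are disjoint, and $I_{i,j}\subset I_i$. The part of $I_i$ that they leave uncovered is within $n\eta$ of the points $\tau_i+jT/n$, $1\le j\le n$. These points belong to $\tau_*+\mathbb Q$, so they are outside the compact set $E$. Since $\eta\to0$ as $w_{k+2}\to w_k$, we can choose $w_{k+2}$ so that the new intervals still cover $E$.

**Step 2: the lines.** Let $\Delta_k$ be the minimum of $1/d$ and of the following numbers, taken over all stages $k'\le k$:

- the vertical distances between a permanent atom and a line;
- the nonzero differences $|l_i(a)-l_{i'}(a)|$, for $a\in\{0,w_{k'},w_{k'+1}\}$.

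Choose $\delta>0$ such that

$$3n\delta\le2^{-k-2}\Delta_k,\tag{4.2}$$

and define

$$l_{i,j}(w)=l_i(w)+j\delta\,(1-w/w_{k+2}),\qquad0\le j<n.$$

On $[-2,2]$ we have $|l_{i,j}-l_i|\le3n\delta$. Summing (4.2) over the stages shows that all lines are bounded by $1/(2d)$ on $[-2,2]$. Also, each atom of $\sigma$ is on the same side of $l_{i,j}$ as of $l_i$.

The factor $1-w/w_{k+2}$ is positive at $w=0$, $w_k$ and $w_{k+1}$. On each of these three vertical lines, every old crossing point is therefore replaced by a cluster of $n$ crossing points, increasing in $j$. By (4.2), the clusters do not interlace.

**Step 3: the measures.** The new lines and the number $q'$ determine the new temporary measure $\pi'=\pi_1'+\pi_2'$, where $\pi_1'$ is carried by $\{w=w_{k+1}\}$ and $\pi_2'$ by $\{w=w_{k+2}\}$. The measure $\pi_1'$ is obtained by splitting each atom of $\pi$ on $\{w=w_{k+1}\}$ into $n$ equal parts. The measure $\pi_2'$ has at most $M$ atoms, because $l_{i,j}(w_{k+2})=l_i(w_{k+2})$. Hence

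$$\pi_2'(\mathbb R^2)\le Mq/n\le MT/n\le1/n.\tag{4.3}$$

We create two families of permanent atoms.

- The measure $\phi$ is obtained by splitting each atom $(w_k,y)$ of $\pi$ into $n$ equal parts, placed at
$$\big(w_k,\ y+(j+\tfrac12)\delta(1-w_k/w_{k+2})\big),\qquad0\le j<n.$$
- The measure $\chi$ puts mass $\eta/2$ at each of the points
$$\big(\pm\delta/4,\ l_i(0)+(j+\tfrac12)\delta\big),\qquad1\le i\le M,\quad0\le j\le n-2.$$

None of these atoms lies on a new line. All slopes are at most $1$ in absolute value, so the pair of index $(i,j)$ in $\chi$ lies above the lines up to $l_{i,j}$, in lexicographic order, and below the others. These pairs and the old regulators give (B) at the new stage. The total mass of $\chi$ is at most $Mn\eta\le1/n$.

We now compute $G$ at $l_{i,j}$. On each of the verticals $w=w_k$ and $w=w_{k+1}$, this line passes above all the parts of the old atoms lying below $l_i$. It also passes above exactly $j$ parts of the old atom lying on $l_i$. One part on each vertical contributes

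$$\frac q{n|w_k|}(1,w_k)+\frac q{n|w_{k+1}|}(1,w_{k+1})=(T/n,0),$$

because $w_k$ and $w_{k+1}$ have opposite signs. Therefore

$$G_{\pi_1'+\phi}(l_{i,j})=G_\pi(l_i)+(jT/n,0).$$

Furthermore, $G_\sigma(l_{i,j})=G_\sigma(l_i)$, $G_{\pi_2'}(l_{i,j})=G_{\pi_2'}(l_i)$, and $G_\chi(l_{i,j})=\big(((i-1)(n-1)+j)\eta,\,0\big)$. Adding these identities and using (A), we find

$$G_{\pi'+\sigma+\phi+\chi}(l_{i,j})=(\tau_{i,j},0)+e_i,\qquad e_i=G_{\pi_2'}(l_i)+\big((i-1)(n-1)\eta,\,0\big).\tag{4.4}$$

This also holds for $i=M+1$, with $j=0$, $l_{M+1,0}=+\infty$ and $\tau_{M+1,0}=1$. The error $e_i$ does not depend on $j$. By (4.3), $|e_i|\le4/n$.

**Step 4: the correction.** Put $e_0=0$. For $0\le i\le M$, modify the two masses of the $i$-th old regulator so that its vector $\int(1,w)$ changes by $e_i-e_{i+1}$. The old regulators below $l_{i,j}$ are those of index less than $i$. Their total change is $-e_i$, which cancels the error in (4.4).

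Each mass changes by at most $8/(n\omega_i)$. By (4.1), this is at most $2^{-k-1}$ times its value, so all masses stay positive. The corrected $\sigma$, together with $\phi+\chi$, is the new permanent measure. It satisfies (A), and the induction is complete.

**Passage to the limit.** Write $\pi_k,\sigma_k$ for the measures at stage $k$. The temporary mass on a vertical line is created at one step, preserved at the next, and made permanent at the one after. So (4.3) gives

$$\pi_k(\mathbb R^2)\le1/n_{k-2}+1/n_{k-1}\qquad(k\ge2).$$

The permanent atoms created at step $k$ thus have total mass at most $1/n_{k-2}+1/n_{k-1}+1/n_k$, and $n_k\ge2^k$. Later steps $j$ multiply each mass by factors in $[1-2^{-j-1},1+2^{-j-1}]$. Consequently $\sigma_k$ converges in total variation to a purely atomic measure $\nu$ on $[-2,2]\times[-1,1]$, in which every permanent atom keeps a positive mass. By (A) with $i=M+1$, $\nu$ is a probability and $\int w\,d\nu=0$.

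Let $F$ be the intersection over $k$ of the unions of the intervals of stage $k$. It is compact, contains $E$, and meets every interval of every stage. For $\alpha\in F$, let $l^k_\alpha$ be the line of stage $k$ whose interval contains $\alpha$. By (4.2), these lines converge to a line $l_\alpha$, with

$$|l_\alpha-l_\alpha^k|\le2^{-k-1}\Delta_k\quad\text{on }[-2,2].\tag{4.5}$$

The maps $\alpha\mapsto l_\alpha^k$ are locally constant on $F$, so $\alpha\mapsto l_\alpha$ is continuous. By (4.5), every atom $x$ of $\sigma_k$ lies on the same side of $l_\alpha$ as of $l^k_\alpha$, and

$$\rho(x)\ge\Delta_k/2.\tag{4.6}$$

The lengths of the intervals tend to $0$, and so does the mass of $\pi_k$. Hence (A) gives

$$G_\nu(l_\alpha)=\lim_kG_{\sigma_k}(l_\alpha)=\lim_kG_{\sigma_k}(l_\alpha^k)=(\alpha,0).$$

This proves (i). The finitely many atoms created at step $k$ are within vertical distance $2^{-k}$ of some line $l_\alpha$. With (4.6), this proves (ii).

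For (iii), suppose first that $y=t_\alpha$ for some $\alpha\in F$. Then regulators created at step $k$ converge to $(0,y)$ as $k\to\infty$. Otherwise $y$ is at a positive distance from $\{t_\alpha:\alpha\in F\}$. For large $k$, the point $(0,y)$ is then strictly on the same side of $l_\alpha$ as of $l_\alpha^k$, for every $\alpha$. By (B), it lies on the same side of every line as one of the regulators of stage $k$.

For (iv), suppose that $l_\alpha^{k+1}=l_{i,j}$. Take the atom of $\phi$ with index $j$ in the cluster of $(w_k,l_i(w_k))$. It lies above $l_{i,j}$, hence above $l_\alpha$, at vertical distance at most $2^{-k}$. ∎

### 4.2 Proof of Lemma 3.4

We run the same construction with explicit choices. Since $E=\emptyset$, Step 1 imposes no closeness condition on $w_{k+2}$. Let $H_0\ge\max(16,d,6/\varepsilon)$ be an even integer, and take $\tau_*=2/H_0$ and $T_0=1-4/H_0$.

We maintain an even integer $H=H_k\ge2^{k+4}$ that is a common denominator of the following data of stage $k$:

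- the numbers $q$, $w_k^{\pm1}$, $w_{k+1}^{\pm1}$ and $\omega_i^{-1}$;
- the coefficients of the lines;
- the coordinates and masses of the permanent atoms.

The integer $H_0$ has this property at stage $0$. The sequence $H_k$ will be increasing, so that $m_*\ge1/H$, $\omega_*\ge1/H$ and $\Delta_k\ge H^{-2}$. Conditions (4.1) and (4.2) are therefore met by

$$n=H^3,\qquad\frac1{|w_{k+2}|}=\frac1{|w_k|}-\frac1H,\qquad\delta=H^{-7}.$$

We have $w_{k+2}=\pm H/a$ for an integer $1\le a\le H$. By the formulas of Steps 1–4, each of the other new data is a polynomial with integer coefficients in the old data, $1/2$ and $1/H$, and its degree is bounded by an absolute constant. So we may take $H_{k+1}=aH^{C}$, for an absolute constant $C\ge2$. This gives

$$H_k^2\le H_{k+1}\le H_k^{C+1}.$$

In particular $\sum_k1/H_k\le2/H_0$. Hence $1/|w_k|\ge1-2/H_0>1/2$ for all $k$, as the construction requires.

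The product $Mq$ equals $T_0/2$ at every stage. The total length of the intervals is therefore

$$\frac{T_0}2\Big(\frac1{|w_k|}+\frac1{|w_{k+1}|}\Big)\ge T_0\Big(1-\frac2{H_0}\Big)\ge1-\varepsilon,$$

and $F$ has measure at least $1-\varepsilon$.

Finally, consider the atoms created at step $k\ge2$. Their initial total mass is at most $3/H_{k-2}$, and the later corrections multiply it by at most $3$. By (4.6), each of them satisfies

$$\rho(x)\ge\tfrac12H_{k+1}^{-2}\ge\tfrac12H_{k-2}^{-2(C+1)^3}.$$

With $\beta=1/(4(C+1)^3)$, their contribution to $\sum_x\nu(x)\rho(x)^{-\beta}$ is at most $18\,H_{k-2}^{-1/2}$. This is summable in $k$. ∎
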